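# Recovering All f-divergences from the Risks of One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

García-García, von Luxburg and Santos-Rodríguez showed that integrating the statistical informations of a surrogate loss over the class prior yields an f-divergence. We prove a converse. For two classes, every f-divergence is a limit of signed integrals of this kind, for any fixed loss whose Bayes risk is not affine and is Hölder continuous with exponent above 1/2. For more classes we characterize the sufficiently regular losses with this property. We also find the optimal stability of the inversion, with exact constants in the binary case. As an application, we determine how large the weights must be to recover the Bayes error from nearest neighbor errors.

## 1. Introduction

This paper asks how much a single loss function can reveal about a collection of probability distributions. The question arises when divergences are computed from classification risks. Every binary f-divergence is a weighted integral, over the class prior, of reductions in the Bayes error. Bayes errors are hard to obtain, so one would prefer to use the risks of a convenient surrogate, such as the error of the nearest neighbor (NN) rule.

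García-García et al. (2011) made this substitution and called the results (f, l)-divergences. Their main theorem converts an (f, l)-divergence into a standard f-divergence. A user faces the opposite problem: the loss and the target divergence are given, and the weights have to be found. When is this possible, and how much does it amplify errors in the risks?

For k classes and a sufficiently regular loss, we show that all f-divergences can be recovered exactly when the loss has a nonzero interaction on every set of at least two classes (Sec. 4). All bounded losses and the log loss are regular enough. For two classes the criterion excludes only losses whose informations vanish identically. An error ε in the risks causes an error $O(1/\log\log(1/\varepsilon))$ in every divergence with a Lipschitz generator, and this order is optimal for every k.

For two classes we obtain exact constants (Sec. 5). Let $\beta=0.2801\ldots$ be Bernstein's constant. The worst-case uncertainty in the Bayes error is asymptotic to

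$$\frac{\pi\beta}{4a\log\log(1/\varepsilon)}$$

for the least favorable loss of Hölder exponent $a\in(1/2,1]$. For the square loss, the log loss and NN errors, it is asymptotic to

$$\frac{\pi\beta}{2\log(1/\varepsilon)}.$$

At exponent $a=1/2$ recovery can fail altogether.

### Notation and definitions

An *experiment* $E=(P_1,\dots,P_k)$, $k\ge2$, consists of distributions on a common measurable space, with density vector $p$ relative to a measure μ. Priors are denoted by θ and range over the simplex Θ. The symbol π is the circle constant. Products and exponentials of vectors are coordinatewise. For a function φ on $[0,\infty)^k$ that is homogeneous (always of degree one), put $E[\varphi]=\int\varphi(p)\,d\mu$.

A loss assigns a cost $l(i,\alpha)\in[0,\infty]$ to class $i$ and action α. Its point-wise Bayes risk is $\underline L_l(\eta)=\inf_\alpha\sum_i\eta_i\,l(i,\alpha)$. We call $l$ *a-Hölder* if $\underline L_l$ is finite and Hölder continuous on Θ with exponent $a\in(0,1]$. Bounded losses are 1-Hölder, and the log loss is $a$-Hölder for all $a<1$.

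Let $\Lambda(p)=\|p\|_1\underline L_l(p/\|p\|_1)$, with $\Lambda(0)=0$. The Bayes risk and the statistical information are

$$\underline{\mathbb L}_l(\theta,E)=\int\Lambda(\theta p)\,d\mu,\qquad \Delta\underline{\mathbb L}_l(\theta,E)=\underline L_l(\theta)-\underline{\mathbb L}_l(\theta,E).$$

We compare two experiments, possibly on different spaces, by

$$d_l(E,F)=\sup_{\theta\in\Theta}\left|\underline{\mathbb L}_l(\theta,E)-\underline{\mathbb L}_l(\theta,F)\right|.$$

The Fourier transform is $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$, and its support is the *spectrum* of $g$. We write $\|w\|$ for the total variation of a measure, and $N=\log(1/\varepsilon)$ throughout. Positive constants $c,C$ may change from line to line. They may depend on $l$, $k$ and fixed auxiliary choices, but not on the experiments or on ε.

## 2. Surrogate Bayes risks as convolutions

In this section we split the Bayes risk into pieces, each of which is a convolution in logarithmic coordinates.

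For a set $T$ of classes, let $p_T$ be $p$ with the coordinates outside $T$ set to zero. The *interaction* of a finite homogeneous function φ on a set $S$ is

$$\varphi_S(p)=\sum_{T\subseteq S}(-1)^{|S|-|T|}\varphi(p_T).$$

Möbius inversion gives $\varphi=\sum_S\varphi_S$. The terms with $|S|\le1$ are linear, so their integrals do not depend on the experiment.

Let $l$ be $a$-Hölder. If $n=\|p\|_1\ge n'=\|p'\|_1>0$, then $\|p/n-p'/n'\|_1\le2\|p-p'\|_1/n$. It follows that

$$|\Lambda(p)-\Lambda(p')|\le Cn^{1-a}\|p-p'\|_1^a,\tag{1}$$

and this also holds for $p'=0$. Let $i$ index a smallest coordinate of $p$ in $S$. Pairing $T$ with $T\cup\{i\}$ in the definition of $\Lambda_S$ gives

$$|\Lambda_S(p)|\le C\Big(\min_{i\in S}p_i\Big)^a\Big(\max_{i\in S}p_i\Big)^{1-a}.\tag{2}$$

The same bound holds with $a=1$ for the interactions of any homogeneous 1-Lipschitz function.

Fix $S$ with $r=|S|\ge2$, and let $V=\{x\in\mathbb R^S:\sum_ix_i=0\}$. Where the $p_i$, $i\in S$, are all positive, write $p_i=ge^{x_i}$ with $g$ their geometric mean and $x\in V$. Let $\nu_E$ be the image of $g\,d\mu$ under the map to $x$. Then

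$$\int e^{x_i}\,d\nu_E\le1\quad(i\in S),\qquad E[\varphi_S]=\int\varphi_S(e^x)\,d\nu_E(x).\tag{3}$$

The second identity holds because $\varphi_S$ depends only on the coordinates in $S$ and vanishes when one of them does. The transform $\hat\nu_E$ is the classical Hellinger transform at complex arguments (Torgersen, 1991).

Given experiments $E,F$, we put

$$\nu=\nu_E-\nu_F,\qquad\lambda(x)=\Lambda_S(e^x),\qquad R(s)=\int\lambda(s+x)\,d\nu(x).$$

**Lemma 2.1.** *Let $l$ be $a$-Hölder with $a>1-1/k$. There is $b>0$ such that $|\lambda(x)|\le Ce^{-b|x|}$ and $\int e^{b|x|}d|\nu|\le C$. If $d_l(E,F)\le\varepsilon$, then*

$$|\hat\lambda(\xi)|\,|\hat\nu(\xi)|\le C\varepsilon^c\qquad(\xi\in V).$$

*Proof.* On $V$, both $\max x$ and $|\min x|$ are comparable to $|x|$, and $\max x\le(r-1)|\min x|$. Therefore

$$a\min x+(1-a)\max x\le-\big(1-r(1-a)\big)|\min x|.$$

Since $r(1-a)<1$, the first two claims follow from (2) and (3). They imply $|R(s)|\le Ce^{-b|s|}$.

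By (3), $R(s)$ is a signed sum over nonempty $T\subseteq S$. The term for $T$ is $\sum_{i\in T}e^{s_i}$ times the difference of the Bayes risks at the prior proportional to $(e^s)_T$. Hence $|R(s)|\le C\varepsilon e^{|s|}$.

Take the geometric mean of these two bounds, with a small weight $c$ on the second. This gives $\|R\|_1\le C\varepsilon^c$. Finally, $|\hat R|=|\hat\lambda||\hat\nu|$. ∎

## 3. Background on (f, l)-divergences

In this section we recall what is known about the relation between risks and divergences. A *generator* is a convex, lower semicontinuous, homogeneous function $f:[0,\infty)^k\to(-\infty,\infty]$ that is finite on the open orthant and has $f(1,\dots,1)=0$. Its f-divergence is $\mathbb I_f(E)=E[f]$. For $k=2$ this is the usual notion, with $f(p,q)=q\,f(p/q,1)$ and boundary values given by limits.

For two classes there is a nonnegative measure $\gamma_f$ on the priors such that

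$$\mathbb I_f(E)=\int\Delta\underline{\mathbb L}_{0-1}(\theta,E)\,\gamma_f(d\theta)\tag{4}$$

(Österreicher & Vajda, 1993; Reid & Williamson, 2011). Replacing the 0-1 loss by $l$ defines the (f, l)-divergence. Theorem 4.5 of García-García et al. (2011) identifies it with the f-divergence whose weight is a certain integral transform of $\gamma_f$, provided that the transform converges. Their Corollary 4.6 obtains the Kullback–Leibler and Jeffreys divergences from the square loss.

For that loss, the reach of nonnegative weights is understood. Its informations are multiples of weighted χ² divergences. Mixtures of these, including the two endpoint cases, are exactly the divergences with operator convex generators (Lesniewski & Ruskai, 1999; Bach, 2026).

For any number of classes, f-divergences correspond to the informations of losses chosen to match $f$ (García-García & Williamson, 2012; Duchi et al., 2018). For the particular case of the 0-1 loss, the risks at all priors are classically known to determine the experiment (Morse & Sacksteder, 1966; Torgersen, 1991).

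Here the loss is arbitrary and is fixed before $f$ is chosen. For a finite signed measure $w$ on Θ we write

$$\mathbb J_w(E)=\int\Delta\underline{\mathbb L}_l(\theta,E)\,w(d\theta).$$

When $k=2$, this is a difference of two (f, l)-divergences.

## 4. Complete losses

**Definition.** A loss is *complete* if $\Lambda_S\not\equiv0$ for every set $S$ of at least two classes.

For $k=2$, completeness means that $\underline L_l$ is not affine.

### 4.1. Two tools

The transform $\hat\lambda$ may have zeros and may decay extremely fast, so we cannot simply divide by it in Lemma 2.1. We use analytic continuation instead, an idea that appears in deconvolution in Meister (2007). The form we need is a version of the classical two-constants theorem (Ransford, 1995).

**Lemma 4.1 (Propagation of smallness).** *Let $H$ be holomorphic with $|H|\le1$ on $|\operatorname{Im}z|<b$. Suppose $|H|\le e^{-M}$, $M\geq0$, on a compact set $A\subseteq[t-1,t+1]$ of Lebesgue measure $|A|$. Then, for real ξ,*

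$$|H(\xi)|\le\exp\left(-c_b|A|\,M\,e^{-\pi|\xi-t|/(2b)}\right),$$

*where $c_b>0$ depends only on $b$.*

*Proof.* The function $G(z)=-\log|\tanh(\pi z/(4b))|$ is positive on the strip and harmonic except for a logarithmic pole at 0. It vanishes on the edges and decays exponentially at infinity. Thus $v(z)=\int_AG(z-y)\,dy$ is continuous, harmonic off $A$, and tends to zero at the edges and at infinity. Moreover,

$$v\le B:=\sup_{|u|\le b}\int_{\mathbb R}G(x+iu)\,dx<\infty.$$

The function $\log|H|+Mv/B$ is subharmonic off $A$. It has nonpositive upper limits on $A$, on the edges and at infinity. By the maximum principle it is nonpositive. The claim follows because $G(x)\ge2e^{-\pi|x|/(2b)}$ for real $x$. ∎

The second tool turns stability into weights. It is the standard duality of optimal recovery (see Donoho, 1994).

**Lemma 4.2 (Duality).** *Let $l$ be Hölder, let φ be finite, continuous and homogeneous, and let $\varepsilon>0$. Suppose $|E[\varphi]-F[\varphi]|\le\omega$ whenever $d_l(E,F)\le\varepsilon$. Then there is a signed measure $w$ such that, for all $E,F$,*

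$$\big(E[\varphi]-\mathbb J_w(E)\big)-\big(F[\varphi]-\mathbb J_w(F)\big)\le\omega-\varepsilon\|w\|.$$

*In particular $\|w\|\le\omega/\varepsilon$.*

*Proof.* Let $D\subset C(\Theta)\times\mathbb R$ consist of the pairs

$$\big(\Delta\underline{\mathbb L}_l(\cdot,E)-\Delta\underline{\mathbb L}_l(\cdot,F),\ E[\varphi]-F[\varphi]\big).$$

It is convex, since experiments can be mixed by tossing a coin and revealing its outcome. Define

$$U(y)=\sup\{t:(u,t)\in D,\ \|u-y\|_\infty\le\varepsilon\}.$$

This function is concave, bounded above, and nonnegative on the ball of radius ε. It is therefore continuous at 0 and has a supergradient $w\in C(\Theta)^*$ there. As $U(0)\le\omega$, every $(u,t)\in D$ and $\|h\|_\infty\le\varepsilon$ satisfy

$$t\le U(u+h)\le\omega+\int(u+h)\,dw.$$

Take the infimum over $h$. The last claim is the case $E=F$. ∎

### 4.2. From (f, l)-divergences back to f-divergences

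We can now state the converse of Theorem 4.5 of García-García et al. (2011).

**Theorem 4.3.** *Let $l$ be an $a$-Hölder loss on $k$ classes, with $a>1-1/k$. The following are equivalent.*

1. *The loss is complete.*
2. *There is a constant $C$ such that, for every Lipschitz generator $f$ and all experiments with $d_l(E,F)\le\varepsilon\le e^{-3}$,*
$$|\mathbb I_f(E)-\mathbb I_f(F)|\le\frac{C\operatorname{Lip}(f)}{\log\log(1/\varepsilon)}.$$
3. *For every generator $f$ there are finitely supported signed measures $w_n$ with $\mathbb J_{w_n}(E)\to\mathbb I_f(E)$ for all $E$. If $f$ is finite and continuous on the closed orthant, the convergence is uniform in $E$.*
4. *If $d_l(E,F)=0$, then $\mathbb I_f(E)=\mathbb I_f(F)$ for every generator $f$.*

*Proof.* **1 ⇒ 2.** Assume $\operatorname{Lip}(f)\le1$. The divergences are then uniformly bounded, so it suffices to treat small ε. By Möbius inversion and (3), it is enough to prove

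$$\left|\int\psi\,d\nu\right|\le\frac C{\log N},\qquad\psi(x)=f_S(e^x),$$

for each $S$ with $|S|\ge2$. Identify $V$ isometrically with $\mathbb R^d$.

The function λ is continuous, integrable and not identically zero. Hence $|\hat\lambda|$ is bounded below on some small cube, and Lemma 2.1 gives $|\hat\nu|\le C\varepsilon^c$ on that cube. By the same lemma, $\hat\nu$ is holomorphic and uniformly bounded in each variable on $|\operatorname{Im}z|<b$ when the other variables are real. Applying Lemma 4.1 to one coordinate after another yields

$$|\hat\nu(\xi)|\le C\exp\big(-cNe^{-C|\xi|}\big).$$

Thus, with $\Omega=c_0\log N$ and $c_0>0$ small enough,

$$|\hat\nu(\xi)|\le Ce^{-c\sqrt N}\qquad(|\xi|\le2\Omega).\tag{5}$$

Next we smooth ψ. By (2) and the Lipschitz property,

$$\|\psi\|_1\le C,\qquad|\psi(x+y)-\psi(x)|\le C|y|e^{|y|}\sum_{i\in S}e^{x_i}.$$

Let $K$ be a Schwartz probability density with spectrum in the unit ball. Let $K_\Omega$ be the probability density proportional to $\Omega^dK(\Omega y)e^{-|y|^2}$. Its normalizing factor tends to one, so $\int|y|e^{|y|}K_\Omega(y)\,dy\le C/\Omega$. Together with (3), this gives

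$$\left|\int(\psi-\psi*K_\Omega)\,d\nu\right|\le C/\Omega.$$

We have $|\hat K_\Omega|\le1$. Up to a bounded factor, $\hat K_\Omega$ is the convolution of $\hat K(\cdot/\Omega)$ with a fixed Gaussian, so $\int_{|\xi|>2\Omega}|\hat K_\Omega|\le Ce^{-c\Omega^2}$. Fourier inversion and (5) now give

$$\left|\int\psi*K_\Omega\,d\nu\right|\le C\int|\hat K_\Omega||\hat\nu|\le C\Omega^de^{-c\sqrt N}+Ce^{-c\Omega^2}\le C/\Omega.$$

Adding the last two displays proves the claim.

**2 ⇒ 3.** First let $f$ be Lipschitz. Both $\mathbb I_f$ and $\mathbb J_w$ vanish when $P_1=\dots=P_k$. Lemma 4.2 with $\varepsilon\to0$ therefore approximates $\mathbb I_f$ uniformly by functionals $\mathbb J_w$. By (1), the functions $\Delta\underline{\mathbb L}_l(\cdot,E)$ are equicontinuous over all $E$. So we may move the mass of $w$ to a fine finite net of priors at an arbitrarily small uniform cost.

A general generator is the supremum of countably many linear functions $u_1,u_2,\dots$. Choose $u_1$ tangent at $(1,\dots,1)$. Then $f_n=\max_{j\le n}u_j$ is a Lipschitz generator, and $\mathbb I_{f_n}\uparrow\mathbb I_f$ by monotone convergence. If $f$ is finite and continuous, Dini's theorem gives

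$$0\le\mathbb I_f-\mathbb I_{f_n}\le k\max_\Theta(f-f_n)\to0.$$

Choose $w_n$ with $\sup_E|\mathbb J_{w_n}(E)-\mathbb I_{f_n}(E)|\le1/n$.

**3 ⇒ 4.** If $d_l(E,F)=0$, then $\mathbb J_w(E)=\mathbb J_w(F)$ for all $w$.

**4 ⇒ 1.** Suppose $\Lambda_S\equiv0$ with $r=|S|\ge2$. Let $E$ have one outcome for each $T\subseteq S$ of even size, with $P_i(T)=2^{2-r}\mathbf 1\{i\in T\}$ for $i\in S$. Concentrate each class outside $S$ on an additional outcome of its own. Define $F$ in the same way with the sets of odd size. For finite homogeneous φ,

$$E[\varphi]-F[\varphi]=(-1)^r2^{2-r}\varphi_S(1,\dots,1).$$

The risks at θ therefore differ by $\pm2^{2-r}\Lambda_S(\theta)=0$. However, for $j\in S$ the generator $f(p)=p_j-\min_{i\in S}p_i$ has $f_S(1,\dots,1)=-1$. Hence $\mathbb I_f(E)\ne\mathbb I_f(F)$. ∎

Thus a loss in this class recovers every f-divergence as soon as its risks distinguish $2^k-k-1$ explicit pairs of finite experiments. Corollary 5.5 shows that the order in part 2 is optimal.

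### 4.3. Worked-out examples

*Standard losses are complete.* The 0-1 loss and the multiclass square loss both have $\Lambda(\mathbf 1_T)=|T|-1$ for nonempty $T$. Hence $\Lambda_S(1,\dots,1)=(-1)^r$, where $r=|S|\geq2$. For the log loss, differentiating $\Lambda_S$ once in each variable of $S$ gives

$$(-1)^r(r-2)!\Big(\sum_{i\in S}p_i\Big)^{1-r}\ne0.$$

*Pairwise losses are not.* The sum of the square losses over all pairs of classes has $\Lambda(p)=\sum_{i<j}p_ip_j/(p_i+p_j)$. All interactions of order three vanish, so recovery fails for $k\ge3$.

*The binary threshold 1/2 is sharp.* The exponential loss has $\Lambda(p,q)=2\sqrt{pq}$. It is complete and 1/2-Hölder, but its risks depend only on $\int\sqrt{pq}\,d\mu$. This integral is 0.6 both for the binary symmetric experiment with crossover probability 0.1 and for the erasure experiment with erasure probability 0.6. Their Bayes errors at the uniform prior are 0.1 and 0.3.

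*Signed weights are needed.* Under the binary square loss, the same symmetric experiment has risk

$$\theta(1-\theta)\left(\frac{0.09}{m}+\frac{0.09}{1-m}\right)\ge0.36\,\theta(1-\theta),\qquad m=0.1+0.8\theta.$$

The right side is the risk of the erasure experiment with erasure probability 0.36. That experiment has at least as much information at every prior, yet a larger Bayes error at the uniform prior. So the variational divergence is not a limit of functionals $\mathbb J_w$ with $w\ge0$.

## 5. Application: Bayes errors via surrogate risks and NN errors

We now take $k=2$ and measure the stability of the inversion by

$$\omega_l(\varepsilon)=\sup\{d_{0-1}(E,F):d_l(E,F)\le\varepsilon\}.$$

By (4), the corresponding uncertainty in $\mathbb I_f$ is at most $\|\gamma_f\|\,\omega_l(\varepsilon)$.

We parametrize $V$ by $(x/2,-x/2)$, so that $x=\log(p/q)$. Concavity, (2) and (3) give

$$0\le\lambda(x)\le Ce^{-(a-1/2)|x|},\qquad\int e^{tx}\,d|\nu|\le2\quad(|t|\le1/2).\tag{6}$$

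For a prior $\theta\in(0,1)$ with log-odds $s$, homogeneity gives

$$\underline{\mathbb L}_l(\theta,E)-\underline{\mathbb L}_l(\theta,F)=\sqrt{\theta(1-\theta)}\,R(s)=\frac{R(s)}{2\cosh(s/2)}.\tag{7}$$

For the 0-1 loss, $\lambda(x)=e^{-|x|/2}$.

Define

$$\beta=\inf_G\ \sup_{x\in\mathbb R}\big||x|-G(x)\big|,\tag{8}$$

where $G$ ranges over continuous real functions of polynomial growth with spectrum in $[-1,1]$. Bernstein proved that β is the limit of $n$ times the error of best degree-$n$ polynomial approximation of $|x|$ on $[-1,1]$. Numerically, $\beta=0.2801\ldots$ (see Lubinsky, 2007). Best approximation of $|x|$ and its dual problem were used for estimating nonsmooth functionals by Lepski et al. (1999) and, with this constant, by Cai & Low (2011). Lemmas 5.2 and 5.3 adapt that idea.

A *Beta loss* (Buja et al., 2005) has a continuous Bayes risk with $-\underline L_l''(\eta)$ a positive multiple of $\eta^{u-1}(1-\eta)^{v-1}$. The square loss has $u=v=1$ and the log loss has $u=v=0$. If $u,v>-1/2$, the loss is $a$-Hölder for some $a>1/2$.

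**Theorem 5.1.** *Let $a\in(1/2,1]$. As $\varepsilon\to0$, the following hold.*

*(a) Every $a$-Hölder binary loss whose Bayes risk is not affine satisfies*

$$\omega_l(\varepsilon)\le\frac{\pi\beta+o(1)}{4a\log\log(1/\varepsilon)}.$$

*(b) Equality holds in (a) for some symmetric, strictly proper, $a$-Hölder loss. For $a=1$ this loss is bounded.*

*(c) Every Beta loss with $u,v>-1/2$ satisfies*

$$\omega_l(\varepsilon)=\frac{\pi\beta+o(1)}{2\log(1/\varepsilon)}.$$

*The lower bounds in (b) and (c) already hold for the Bayes error at the uniform prior.*

### 5.1. Upper bounds

**Lemma 5.2.** *If $|\hat\nu|\le\Omega^{-3}$ on $[-\Omega,\Omega]$, then $d_{0-1}(E,F)\le(\beta+o(1))/(2\Omega)$ as $\Omega\to\infty$, uniformly in the experiments.*

*Proof.* Fix $\beta'>\beta$ and a function $G$ in (8) with error at most $\beta'$. Fix an even real Schwartz function χ with spectrum in $[-1,1]$ and $|\chi|\le\chi(0)=1$. Put

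$$h(x)=e^{-|x|/2}+\tfrac12|x|\chi(x),\qquad g(x)=h(x)-\frac{G((\Omega-1)x)}{2(\Omega-1)}\chi(x).$$

Then $\|g\|_1\le C$ and $|g(x)-e^{-|x|/2}|\le\beta'/(2(\Omega-1))$.

The two corners in $h$ cancel. Thus $h$ is $C^2$ with an integrable weak third derivative, and $|\hat h(\xi)|\le C|\xi|^{-3}$. Also $\hat g=\hat h$ outside $[-\Omega,\Omega]$. Consequently,

$$\left|\int g(s+x)\,d\nu(x)\right|\le C\int|\hat g||\hat\nu|\le C\Omega^{-2}.$$

Since $\|\nu\|\le2$, we obtain

$$\left|\int e^{-|s+x|/2}\,d\nu(x)\right|\le\frac{\beta'}{\Omega-1}+C\Omega^{-2}.$$

Apply (7) to the 0-1 loss and let $\beta'\downarrow\beta$. ∎

*Proof of Theorem 5.1(a).* We apply Lemma 4.1 to both factors of $\hat\lambda\hat\nu$. Fix $a'\in(1/2,a)$ and $\delta\in(0,1)$, and put

$$b=a'-\tfrac12,\qquad\Omega=\frac{2a'}\pi(1-\delta)\log N.$$

By (6), $\hat\lambda$ and $\hat\nu$ are bounded and holomorphic on strips of half-widths $b$ and $1/2$, respectively. Also $\hat\lambda(0)>0$.

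Given $|\xi|\le\Omega$, choose $t=b\xi/a'$. Then

$$e^{-\pi|t|/(2b)}=e^{-\pi|\xi-t|}=e^{-\pi|\xi|/(2a')}\ge N^{\delta-1}.$$

By Lemma 2.1, one of $|\hat\lambda|$ and $|\hat\nu|$ is at most $Ce^{-cN}$ on a compact subset of $[t-1,t+1]$ of measure at least one.

If it is $|\hat\lambda|$, Lemma 4.1 gives $\hat\lambda(0)\le Ce^{-cN^\delta}$. This is false once ε is below a threshold independent of ξ and of the experiments. So it is $|\hat\nu|$, and Lemma 4.1 gives

$$|\hat\nu(\xi)|\le Ce^{-cN^\delta}\le\Omega^{-3}$$

for small ε. Apply Lemma 5.2, and then let $a'\uparrow a$ and $\delta\downarrow0$. ∎

*Proof of the upper bound in Theorem 5.1(c).* With $\eta=1/(1+e^{-x})$, differentiation gives

$$\lambda/4-\lambda''=-(\eta(1-\eta))^{3/2}\,\underline L_l''(\eta).$$

Taking Fourier transforms and using Euler's Beta integral,

$$\hat\lambda(\zeta)=C\,\frac{\Gamma(u+\frac12-i\zeta)\,\Gamma(v+\frac12+i\zeta)}{\frac14+\zeta^2}.$$

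Thus $1/\hat\lambda$ extends to an entire function. For real ξ and $|\operatorname{Im}\zeta|\le1$, Stirling's formula gives

$$|\hat\lambda(\xi)|\le C(1+|\xi|)^Ce^{-\pi|\xi|},\qquad|1/\hat\lambda(\zeta)|\le C(1+|\zeta|)^Ce^{\pi|\operatorname{Re}\zeta|}.\tag{9}$$

Put $X=\sqrt N$, and let $J$ be the convolution of $\mathbf 1_{[-X,X]}$ with the standard normal density. Then

$$0\le1-J(x)\le Ce^{(|x|-X)/2},\qquad\hat J(\zeta)=2e^{-\zeta^2/2}\sin(X\zeta)/\zeta.$$

For real ξ, define $m$ by $\hat m(\zeta)=\hat J(\zeta+\xi)/\hat\lambda(\zeta)$. Shifting its inversion integral to $\operatorname{Im}\zeta=\pm1$ and using (9) yields

$$|m(s)|\le CXe^X(1+|\xi|)^Ce^{\pi|\xi|}e^{-|s|}.$$

We have $(\lambda*m)(x)=e^{-i\xi x}J(x)$, and hence

$$\int e^{-i\xi x}J(x)\,d\nu(x)=\int m(s)R(-s)\,ds.$$

By (7), $|R(s)|\le2\varepsilon\cosh(s/2)$. Using (6) for the term with $1-J$, we conclude that

$$|\hat\nu(\xi)|\le Ce^{-X/2}+C\varepsilon Xe^X(1+|\xi|)^Ce^{\pi|\xi|}.$$

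For fixed $\delta\in(0,1)$ and $|\xi|\le\Omega=(1-\delta)N/\pi$, this is at most $\Omega^{-3}$ when ε is small. Apply Lemma 5.2 and let $\delta\downarrow0$. ∎

### 5.2. Lower bounds

We construct experiments for which ν oscillates rapidly under a smooth window.

**Lemma 5.3.** *Let $l$ be $a$-Hölder with $a>1/2$, and let $\delta\in(0,\beta)$. Let $W$ be smooth and even, with bounded derivative, $W(0)=1$ and $0\le W(x)\le Ce^{-|x|/2}$. For all large Ω there are experiments $E,F$ whose Bayes errors at the uniform prior differ by at least $(\beta-\delta)/(2\Omega)$, while*

$$d_l(E,F)\le C\iint_{|\xi|+|\zeta|\ge\Omega}|\hat\lambda(\xi)||\hat W(\zeta)|\,d\xi\,d\zeta.\tag{10}$$

*Proof.* Let $\mathcal M$ be the space of real Schwartz functions whose transforms vanish on $[-1,1]$. We claim that some $m\in\mathcal M$ has

$$\|m\|_1=1,\qquad\int|y|\,m(y)\,dy>\beta-\delta.$$

Otherwise the Hahn–Banach theorem gives ρ with $\|\rho\|_\infty\le\beta-\delta$ such that $|y|-\rho(y)$ annihilates $\mathcal M$. This function has spectrum in $[-1,1]$, so it agrees almost everywhere with a smooth function. That contradicts (8).

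Since $\hat m(0)=0$, the positive and negative parts $m_\pm$ each have integral $1/2$. Put

$$\nu_\pm(dx)=2\kappa_\Omega\,\Omega\,m_\pm(\Omega x)W(x)\,dx.$$

Choose $\kappa_\Omega$ so that the largest of the four integrals $\int e^{x/2}d\nu_\pm$, $\int e^{-x/2}d\nu_\pm$ equals one. Dominated convergence shows that $\kappa_\Omega\to1$.

Complete $e^{x/2}\nu_+$ and $e^{-x/2}\nu_+$ to probability measures by placing their missing masses on two distinct extra points. This gives an experiment $E$ with $\nu_E=\nu_+$. Construct $F$ from $\nu_-$ in the same way.

The function $\phi(x)=e^{-|x|/2}W(x)$ is Lipschitz, and $\phi(x)=1-|x|/2+O(x^2)$. By dominated convergence,

$$\Omega\int e^{-|x|/2}\,d\nu=2\kappa_\Omega\int m(y)\,\Omega\big(\phi(y/\Omega)-1\big)\,dy\ \longrightarrow\ -\int|y|\,m(y)\,dy.$$

With (7), this proves the claim on Bayes errors.

Finally, $\hat\nu$ is a bounded multiple of $\hat m(\cdot/\Omega)*\hat W$. The first factor has modulus at most one and vanishes on $[-\Omega,\Omega]$. Since $d_l(E,F)\le\|R\|_\infty\le C\int|\hat\lambda||\hat\nu|$, we get (10). ∎

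*Proof of the lower bound in Theorem 5.1(c).* Take $W(x)=1/\cosh(x/2)$, so that $\hat W(\zeta)=2\pi/\cosh(\pi\zeta)$. By (9), the right side of (10) is at most $Ce^{-(\pi-\delta)\Omega}$. For $\Omega=N/(\pi-2\delta)$ and small ε, this is at most ε. Apply Lemma 5.3 and let $\delta\downarrow0$. ∎

For part (b), both the loss and the window need transforms with doubly exponential decay.

**Lemma 5.4.** *For every $b>0$ there is an even, nonnegative, real-analytic function $W_b$ with bounded derivative and $W_b(0)=1$, such that $e^{b|x|}W_b(x)$ is bounded and integrable, and*

$$|\hat W_b(\xi)|\le C_\tau\exp\big(-e^{\tau|\xi|}\big)\qquad\text{for every }0<\tau<\frac\pi{2b}.$$

*Proof.* Take positive numbers $\tau_n$ increasing strictly to $\pi/b$, and put

$$H(z)=\exp\Big(-\sum_{n\ge1}2^{-n}\cosh(\tau_nz)\Big).$$

This function is entire, even and positive on the real line. On $|\operatorname{Im}z|\le b/2$,

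$$\operatorname{Re}\cosh(\tau_nz)\ge\cos(\tau_nb/2)\cosh(\tau_n\operatorname{Re}z)>0.$$

Keeping one term with $\tau_n>2\tau$ shows that $|H(z)|\le C_\tau\exp(-e^{2\tau|\operatorname{Re}z|})$ on this strip.

The inverse transform $g$ of $H$ is therefore real-analytic, real and even, with $g$ and $g'$ bounded and $g(0)>0$. Shifting the contour to $\operatorname{Im}z=\pm b/2$ and using Plancherel's theorem gives $e^{b|x|/2}g\in L^\infty\cap L^2$.

Set $W_b=g^2/g(0)^2$. Its transform is a multiple of $\int H(y)H(\xi-y)\,dy$. One of the two arguments has modulus at least $|\xi|/2$, which gives the stated bound. ∎

*Proof of Theorem 5.1(b).* Let $\kappa=W_{a-1/2}$. For a prediction with log-odds $\hat s$, define

$$l(1,\hat s)=\int_{-\infty}^{-\hat s}e^{t/2}\kappa(t)\,dt,\qquad l(2,\hat s)=\int_{-\hat s}^\infty e^{-t/2}\kappa(t)\,dt.$$

This loss is symmetric, and it is bounded if $a=1$. Since $\kappa>0$ almost everywhere, comparing the two integrands shows that it is strictly proper, with

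$$\underline L_l(\eta)=\int\min\big(e^{t/2}\eta,\ e^{-t/2}(1-\eta)\big)\,\kappa(t)\,dt.$$

As a function of η, the minimum lies between 0 and $e^{-|t|/2}$ and has Lipschitz constant at most $e^{|t|/2}$. Its $a$-Hölder constant is therefore at most $e^{(a-1/2)|t|}$, which is integrable against κ. So $l$ is $a$-Hölder. Moreover $\lambda=e^{-|\cdot|/2}*\kappa$, and hence $|\hat\lambda|\le4|\hat\kappa|$.

Apply Lemma 5.3 with $W=W_{1/2}$. In the region of (10),

$$|\xi|\ge\frac{(2a-1)\Omega}{2a}\qquad\text{or}\qquad|\zeta|\ge\frac\Omega{2a}.$$

Lemma 5.4 allows any exponent below $\pi/(2a-1)$ for $\hat\lambda$, and any exponent below π for $\hat W$. Therefore

$$d_l(E,F)\le C_\tau\exp(-e^{\tau\Omega})\qquad\text{for every }0<\tau<\frac\pi{2a}.$$

With $\Omega=(1+\delta)(2a/\pi)\log N$, this is at most ε for small ε. The Bayes errors differ by at least $(\beta-\delta)/(2\Omega)$. Letting $\delta\downarrow0$ matches the bound in (a). ∎

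**Corollary 5.5.** *For every $k\ge2$ there is a bounded complete loss for which the order in part 2 of Theorem 4.3 is attained.*

*Proof.* Let $\Lambda^*$ belong to the loss just constructed, with $a=1$. The function

$$\Lambda(p)=\Lambda^*(p_1,p_2)+\sum_{|S|\ge2,\ S\ne\{1,2\}}\ \min_{i\in S}p_i$$

comes from a bounded loss with one action component for each summand. Each summand is the interaction on its own set, so the loss is complete.

Extend the binary experiments above by concentrating each further class on an outcome of its own. The added minima then vanish, so $d_l$ is unchanged. For $f(p)=p_1-\min(p_1,p_2)$, the divergences differ by twice the difference of the binary Bayes errors at the uniform prior. ∎

### 5.3. The size of the weights

Let $B_l(\delta)$ be the infimum of $\|w\|$ over the signed measures for which some constant $c_w\in\mathbb R$ satisfies

$$\sup_E\left|\underline{\mathbb L}_{0-1}(\tfrac12,E)-c_w-\mathbb J_w(E)\right|\le\delta.$$

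This is the least factor by which a formula of accuracy δ amplifies uniform errors in the risks.

**Corollary 5.6.** *As $\delta\to0$, the losses in Theorem 5.1(c) satisfy*

$$B_l(\delta)=\exp\left(\frac{\pi\beta+o(1)}{4\delta}\right).$$

*The losses in Theorem 5.1(a) satisfy*

$$B_l(\delta)\le\exp\exp\left(\frac{\pi\beta+o(1)}{8a\delta}\right),$$

*with equality for the loss in Theorem 5.1(b).*

*Proof.* If $\omega_l(\varepsilon)\le2\delta\le1$, Lemma 4.2 gives $w$ with $\|w\|\le1/\varepsilon$ whose error ranges over an interval of length at most $2\delta$. Take $c_w$ to be its midpoint. Choosing ε by Theorem 5.1 gives the upper bounds.

Conversely, let $w$ have accuracy δ, and put $\varepsilon=\delta^2/(1+\|w\|)$. Whenever $d_l(E,F)\le\varepsilon$, the Bayes errors at the uniform prior differ by at most $2\delta+\delta^2$. The lower bounds of Theorem 5.1 then force $N\ge(\pi\beta-o(1))/(4\delta)$ in case (c), and $\log N\ge(\pi\beta-o(1))/(8a\delta)$ in case (b). Since $N=\log(1+\|w\|)+2\log(1/\delta)$, the claims follow. ∎

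On Euclidean spaces, the asymptotic NN error is twice the Bayes risk of the square loss (Cover & Hart, 1967; García-García et al., 2011, Thm. 2.1). The experiments in our lower bounds can be realized on such a space, and the factor two does not affect the asymptotics. Hence NN errors at all priors determine every f-divergence. They give the Bayes error to accuracy δ with weights of total mass $e^{(0.2200\ldots+o(1))/\delta}$, and no smaller exponent is possible. In particular, no finite weight gives an exact formula, so the limit in Theorem 4.3 cannot be removed.

Wisler et al. (2018) approximate general divergences from label counts among a growing number of neighbors. The recovery here uses a single neighbor and varies only the prior.

## 6. Conclusions

The passage from (f, l)-divergences to f-divergences can be reversed, once signed weights and limits are allowed. For sufficiently regular losses, the only obstruction is a missing interaction among the classes. The inversion is at worst doubly logarithmically stable, and logarithmically stable for the binary square and log losses. In the binary case both rates have exact constants.

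These results concern population risks and uniform errors in them, and do not give finite-sample minimax rates. The Hölder threshold $1-1/k$ is sharp for $k=2$. We do not know whether it is sharp for $k\ge3$.
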